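# Lower Bounds for the Master Equation of Discrete-Time Stackelberg Mean Field Games: Doubly Exponential and Non-Borel Values in Fixed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the backward recursion, or master equation, that Vasal and Berry proposed in order to solve Stackelberg mean field games with complexity linear in the horizon $T$. We prove lower bounds for fixed games with finitely many types and actions, continuous piecewise polynomial data and unique value functions. We show that $T$ periods of the recursion can carry out $2^{\lceil T/2\rceil-2}$ iterations of any self-map of a cube built from sums, products, maxima and minima, and we give two examples. In the first, the leader's value has $2^{2^{\Omega(T)}}$ oscillations of unit height. This order is optimal, whereas open-loop commitment produces only $2^{O(T)}$ oscillations. In the second, computing the leader's value within $1/3$ takes time $2^{\Omega(T)}$, with no complexity assumption. Finally, for the discounted infinite horizon, with the followers' ties resolved in the leader's favor, we construct a game whose master equation has exactly one bounded solution. That solution is not Borel, encodes truth in second-order arithmetic, and is not the limit of the finite-horizon solutions.

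## I. Introduction

Governments and firms increasingly set prices and subsidies for very large populations whose members anticipate future policy. Models of such interactions are useful for design only if their equilibria can be computed. In this paper, we identify limits on that computation.

Dynamic games with a Markovian state go back to [1], and their equilibria are usually computed by backward induction. Mean field games [2], [3] keep the state small when there are many players, by recording only the distribution of their types. In a Stackelberg mean field game, a leader also announces her policy, and the population responds with an equilibrium.

Vasal and Berry [4] gave a backward recursion for the Stackelberg mean field equilibria (SMFE) of such games. They argue that solving for all periods at once is doubly exponential in the horizon, and that the recursion makes the complexity linear. They also pose a discounted infinite-horizon example. The recursion does have only $T$ stages, but each stage passes a function of the population state to the next. We ask how complicated these functions can be, and whether a better algorithm could avoid them.

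We fix a game with finite type and action sets, elementary data (defined below) and unique value functions, and let only the horizon vary. We obtain three results.

1. The leader's value can have $2^{2^{\Omega(T)}}$ oscillations, and it never has more than $2^{2^{O(T)}}$. If she instead commits to an open-loop plan for the whole game, there are only $2^{O(T)}$. Thus period-by-period optimization can itself create a double exponential.
2. For one game, every algorithm that approximates the leader's value at a given state within $1/3$ needs time $2^{\Omega(T)}$.
3. With an infinite horizon, the unique bounded solution can contain every projective subset of $[0,1]$ as a section. In particular, it need not be Borel.

The finite-horizon lower bounds hold however the followers break ties. The third result resolves ties in the leader's favor. Our games are built for the purpose and have many types. The results concern exact solutions and approximations to their values, and we make no claim about $\varepsilon$-equilibria.

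The closest hardness results are for multilevel programs [5], [6], for commitment in stochastic games [7], and for mean field games without a leader [8]. There the game is part of the input, and intractability rests on an unproved assumption. The sensitivity of Stackelberg mean field values is studied in [9], and the difference between stagewise and full commitment in [10], [11]. On the infinite horizon, a single controller with Borel data can have a non-Borel value, but that value is semianalytic and hence universally measurable [12]. Universal measurability of the upper value of a Borel family of zero-sum games is not decided by ZFC [13], and some Bayesian games have only nonmeasurable equilibria [14]. Our example has finite action sets and Lipschitz data, and its value lies beyond every projective level.

Our constructions use several known ideas. Repeated squaring by guessing a midpoint is due to [15]. It underlies the lower bounds for the theory of the reals in [16], [17], and it is combined with the tent map in [18]. The simulation of Turing machines by piecewise affine maps is from [19], [20], the counting argument for sawtooth functions is from [21], and the recursive definition of truth is Tarski's [22]. What we add is a way to run these arguments inside one mean field game. The followers form a market that prices the leader's future rewards, and she is charged that price. This cancels her continuation value and lets us replace it by any elementary function of that value, including a decreasing one.

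Section II gives the model, and Section III the master equation and our main tool. Section IV contains the finite-horizon bounds and Section V the infinite-horizon result. Section VI presents the two examples, and Section VII concludes. The longer proofs are in the appendices.

### A. Notation

For a finite set $\mathcal S$, $\mathcal P(\mathcal S)$ is the set of probability vectors on $\mathcal S$. We write $\mathbb 1_E$ for the indicator of $E$, $\mathbf 1$ for the all-ones vector, $f^K$ for the $K$-th iterate of $f$, and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

A function is *elementary* if each component is built from the coordinates and rational constants by finitely many sums, products, maxima and minima. Such functions are piecewise polynomial, and Lipschitz on bounded sets.

## II. Model

We use the model of [4, Sec. V], in which the leader has no private type. Lower bounds for this case also apply to the general model.

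The followers have a finite type set $\mathcal X$ and a finite action set $\mathcal A^f$. The leader has a finite action set $\mathcal A^l$. The population state is $z\in\mathcal Z=\mathcal P(\mathcal X)$. Types move according to a kernel $Q(x'|z,x,a^f,a^l)$. The rewards are $R^f(z,x,a^f,a^l)$ and $R^l(z,a^l)$, and the discount factor $\delta\in(0,1]$ is rational. The rewards $R_t$ in period $t$ equal $R$, except that the last period may have its own rewards.

A *game* consists of these data, none of which depends on $T$. It is *elementary* if the kernel and all rewards are elementary functions of $z$.

Given a commitment $\gamma^l\in\mathcal P(\mathcal A^l)$ and a prescription $\gamma^f:\mathcal X\to\mathcal P(\mathcal A^f)$, the next state is
$$\phi(z,\gamma^l,\gamma^f)=\sum_{x,a^f,a^l}z(x)\,\gamma^f(a^f|x)\,\gamma^l(a^l)\,Q(\cdot|z,x,a^f,a^l).$$
In the games we construct, $Q$ does not depend on $a^l$, so the leader's realized action does not affect the next state.

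## III. Preliminaries

We first recall the recursion of [4]. We then introduce the programs that we will run on it.

### A. Master equation

Set $V^l_{T+1}=V^f_{T+1}=0$. For $t=T,\dots,1$ and every $z$, proceed as follows.

1. A prescription $\gamma^f$ is a *response* to $\gamma^l$ if, for every $x$, the distribution $\gamma^f(\cdot|x)$ is supported on the actions $a^f$ that maximize
$$\sum_{a^l}\gamma^l(a^l)\Big[R_t^f(z,x,a^f,a^l)+\delta\sum_{x'}Q(x'|z,x,a^f,a^l)\,V^f_{t+1}\big(\phi(z,\gamma^l,\gamma^f),x'\big)\Big].\tag{1}$$
2. Among the pairs in which $\gamma^f$ is a response to $\gamma^l$, the pair $\theta_t[z]$ maximizes
$$\sum_{a^l}\gamma^l(a^l)R^l_t(z,a^l)+\delta V^l_{t+1}\big(\phi(z,\gamma^l,\gamma^f)\big).\tag{2}$$
3. At this pair, $V^f_t(z,x)$ is the maximum of (1), and $V^l_t(z)$ is the value of (2).

For $\delta<1$, the *stationary equation* consists of the same conditions with $R_t=R$ and $V_t=V_{t+1}=V$.

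Step 2 selects the response that is best for the leader, a choice that [4] leaves open. All our statements are about this recursion. We do not use the identification of its solutions with SMFE made in [4].

**Definition 1.** A game is *determinate* if, for every $T$, the recursion has a solution and all solutions have the same value functions. It is *tie-free* if, in addition, at every stage every commitment has a response, and all responses to it give the same payoffs to the leader and to each type.

In a tie-free game, every rule for selecting responses gives the same values.

### B. Programs

A *program* has finitely many *modes* $q$, a register vector $r\in[0,1]^k$, and finitely many *branches*. Branch $i$ has a source mode $q_i$, a target mode $q_i'$, an elementary update $G_i(r,w,p)\in[0,1]^k$, and an elementary payoff $P_i(r,w,p)\in[0,1]$. Here $w\in[0,1]^k$ is a *move* and $p\in[0,1]$ is a *price*.

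A *valuation* assigns a number $v(q,r)\in[0,1]$ to each *position* $(q,r)$. Define
$$(\mathcal Tv)(q,r)=\max\big\{P_i(r,w,p):\ q_i=q,\ \ w\in[0,1]^k,\ \ p=v(q_i',G_i(r,w,p))\big\},\tag{3}$$
with value $0$ if no branch leaves $q$. We call the last constraint the *price equation*. If $G_i$ does not depend on $p$, it just says that $p$ is the value of the next position.

A valuation $v$ is *admissible* if all maxima in (3) are attained, and $v(q_i',\cdot)$ is continuous whenever $G_i$ depends on $p$. It is *strict* if, in addition, every price equation has exactly one solution.

Given a fixed point $v=\mathcal Tv$, the *grounded* positions form the smallest set closed under two rules.

- **(G1)** $(q,r)$ is grounded if $(q_i',G_i(r,w,p))$ is grounded for every branch $i$ leaving $q$ and all $w,p$.
- **(G2)** $(q,r)$ is grounded if some $(i,w,p)$ that is feasible in (3) has payoff $1$ and leads to a grounded position.

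**Lemma 1.** *Fix a program, a mode $q^*$, a valuation $v_0$ that is elementary in each mode, and a rational $\delta\in(0,1]$. There are an elementary game and states $z_r$, for $r\in[0,1]^k$, with the following properties. The map $r\mapsto z_r$ is polynomial with rational coefficients and affine in each coordinate. If $v_0=0$, the last period has the same rewards as the others.*

*(a) If all $v_n=\mathcal T^nv_0$ are admissible, then the game is determinate and $V_1^l(z_r)=v_{T-1}(q^*,r)$. If all $v_n$ are strict, the game is tie-free.*

*(b) Suppose that $\delta<1$ and that $v$ is an admissible fixed point of $\mathcal T$ for which every position is grounded. Then the stationary equation has exactly one bounded solution $(V^l,V^f)$. In it, every commitment has a response, and $V^l(z_r)=v(q^*,r)$.*

*Proof.* The game is defined in Appendix A. The proof has two parts: Appendix B treats the follower, and Appendix C treats the leader. ∎

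## IV. Lower bound for SMFE computation

### A. A backward recursion that squares a map

Let $f:[0,1]^j\to[0,1]^j$ be elementary. Consider the following program with registers $y,y',m\in[0,1]^j$ and $g,h\in[0,1]$. To "choose" a register means to overwrite it with the corresponding coordinates of the move. Payoffs are evaluated at the updated registers.

| Source | Update | Target | Payoff |
|---|---|---|---|
| Split | choose $m$ | Check | $1-p$ |
| Check | $y'\leftarrow m$ | Split | $1-p$ |
| Check | $y\leftarrow m$ | Split | $1-p$ |
| Compare | choose $y'$ | Split | $\frac12\big(1+h-\max\{y_1'-g,\,1-p\}\big)$ |
| Compare | none | Split | $\frac12\big(1-h+\max\{g-y_1',\,1-p\}\big)$ |
| Adjust | choose $y',h$ | Compare | $\operatorname{clip}(g+\frac12-p)$ |
| Output | $g\leftarrow p$ | Adjust | $p$ |

The first two modes double the number of iterations of $f$ every two periods. They record the result only as the zero set of a function, which may be very small elsewhere. The last three modes turn that zero set into a unique price.

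**Theorem 1.** *Let $f:[0,1]^j\to[0,1]^j$ be elementary and let $\delta\in(0,1]$ be rational. There are a tie-free elementary game and states $z_y$, both independent of $T$, such that for all $T\ge4$ and $y\in[0,1]^j$,*
$$V^l_1(z_y)=\big(f^{K}(y)\big)_1,\qquad K=2^{\lceil T/2\rceil-2}.$$
*The map $y\mapsto z_y$ is polynomial with rational coefficients and affine in each coordinate.*

*Proof.* Define
$$D_0(y,y')=\|y'-f(y)\|_\infty,\qquad D_{i+1}(y,y')=\min_m\max\{D_i(y,m),D_i(m,y')\}.$$
By induction and compactness, $D_i$ is continuous, takes values in $[0,1]$, and vanishes exactly when $y'=f^{2^i}(y)$.

Let $v_0$ equal $1-D_0(y,y')$ in Split, $\max\{D_0(y,m),D_0(m,y')\}$ in Check, and $0$ in the other modes. The first three rows give, by induction on $n$,
$$v_n(\text{Split})=1-D_{\lceil n/2\rceil}(y,y'),\qquad v_n(\text{Check})=\max\{D_{\lfloor n/2\rfloor}(y,m),D_{\lfloor n/2\rfloor}(m,y')\}.$$

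Fix $n\ge0$. Put $D=D_{\lceil n/2\rceil}$, and let $F(y)$ be the first coordinate of $f^{2^{\lceil n/2\rceil}}(y)$. Define
$$\lambda^+=\min_{y'}\max\{y_1'-g,\,D(y,y')\},\qquad \lambda^-=\min_{y'}\max\{g-y_1',\,D(y,y')\}.$$
These are continuous functions of $(y,g)$ with values in $[0,1]$. Moreover, $\lambda^+>0$ exactly when $g<F(y)$, and $\lambda^->0$ exactly when $g>F(y)$.

Rows four and five give
$$v_{n+1}(\text{Compare})=\tfrac12\max\Big\{1+h-\lambda^+,\ \ 1-h+\max\{g-y_1',D(y,y')\}\Big\}.$$
Minimizing over $y'$ replaces the inner maximum by $\lambda^-$. The minimum over $h$ is then attained at $h=(\lambda^++\lambda^-)/2$ and equals $\frac12+\frac14(\lambda^--\lambda^+)$. Hence
$$v_{n+2}(\text{Adjust})=\operatorname{clip}\big(g+\tfrac14(\lambda^+-\lambda^-)\big).$$
This is larger than $g$ if $g<F(y)$, smaller than $g$ if $g>F(y)$, and equal to $g$ if $g=F(y)$. So the price equation in Output has the unique solution $p=F(y)$, and $v_{n+3}(\text{Output})=F(y)$.

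In the two remaining cases, $v_0(\text{Adjust})=0$ and $v_1(\text{Adjust})=\operatorname{clip}(g+\frac12)$. The unique prices are then $0$ and $1$. No other update depends on $p$, and all the functions above are continuous. Thus every $v_n$ is strict.

Apply Lemma 1(a) with $q^*=\text{Output}$, $r=(y,0,\dots,0)$ and $n=T-4$. ∎

### B. Matching upper bound

For $W:\mathcal Z\to\mathbb R\cup\{-\infty\}$, let $\operatorname{osc}(W)$ be the supremum of the number of connected components of $\{z\in I:W(z)>\ell\}$, over all line segments $I\subseteq\mathcal Z$ and all levels $\ell\in\mathbb R$.

For comparison, let $W_T(z)$ be the leader's *open-loop value*. It is the supremum of her discounted reward from $z$, over all sequences $\gamma^l_1,\dots,\gamma^l_T$ and all mean field equilibria of the followers against that sequence.

**Theorem 2.** *For each elementary game there is a constant $C$ such that, for all $T$:*

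*(a) if the game is determinate, then $V_1^l$ is semialgebraic and $\operatorname{osc}(V_1^l)\le2^{2^{CT}}$;*

*(b) $\operatorname{osc}(W_T)\le2^{CT}$.*

*Proof.* Part (a) eliminates a bounded number of quantifiers in each period. Part (b) uses a single projection from dimension $O(T)$. The details are in Appendix D. ∎

Section VI-A shows that (a) is attained up to the value of $C$.

## V. Infinite horizon

For a single controller, discounting makes the backward recursion a contraction, and the stationary value is the limit of the finite-horizon values. We now show that this fails for the master equation, even when all the solutions involved are unique.

Recall that the *projective* sets are obtained from Borel sets by finitely many projections and complements. *Second-order arithmetic* allows quantification over integers and over sets of integers.

**Theorem 3.** *Let $\delta\in(0,1)$ be rational, and let ties be resolved in the leader's favor. There is a determinate elementary game, with the same rewards in every period, whose stationary equation has exactly one bounded solution $(V^l,V^f)$. In this solution every commitment has a response, and the following hold.*

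*(a) For every projective $E\subseteq[0,1]$ there is an affine map $y\mapsto z_y$ from $[0,1]$ to $\mathcal Z$ with $V^l(z_y)=\mathbb 1_E(y)$. Hence $\{z:V^l(z)=1\}$ is not projective, and $V^l$ is not Borel.*

*(b) From a sentence $\psi$ of second-order arithmetic one can compute a rational state $z_\psi$ such that $V^l(z_\psi)$ is $1$ if $\psi$ is true and $0$ otherwise.*

*(c) As $T\to\infty$, the finite-horizon values $V_1^l$ fail to converge to $V^l$ at some rational state. No subsequence converges to $V^l$ pointwise on $\mathcal Z$.*

*Proof.* The leader's choice supplies an existential quantifier, the payoff $1-p$ supplies negation, and a price equation supplies an exact test for equality. A counter register then runs Tarski's recursion to any depth. The details are in Appendix E. ∎

**Remark.** In Gödel's constructible universe, some projective subset of $[0,1]$ is not Lebesgue measurable [23]. So ZFC, if consistent, does not prove that this $V^l$ is Lebesgue measurable along every segment.

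## VI. Examples

### A. Tent map

Apply Theorem 1 to $f(y)=\min\{2y,2-2y\}$. The resulting game has $2^{14}$ types.

**Corollary 1.** *In this game, let $T\ge4$ and $K=2^{\lceil T/2\rceil-2}$. The function $y\mapsto V^l_1(z_y)$ has exactly $2^K$ linear pieces, each with range $[0,1]$. Thus $\operatorname{osc}(V_1^l)\ge2^{K-1}$. If $W$ is a polynomial of degree at most $d$ on each of $m$ intervals partitioning $[0,1]$, and $m(d+1)\le2^{K-2}$, then*
$$\int_0^1|V^l_1(z_y)-W(y)|\,dy\ge\tfrac1{16}.$$

*Proof.* The function is $f^K$, a sawtooth with $n=2^K$ pieces. Its graph and the line at height $\frac12$ bound $n-1$ triangles of area $1/(4n)$, which lie alternately above and below the line.

Split $[0,1]$ into $M\le m(d+1)$ intervals, on each of which $W\ge\frac12$ or $W\le\frac12$. At least $n-M$ triangles are not cut. If an interval contains $i$ whole triangles, then $W$ lies on the opposite side of the line for at least $(i-1)/2$ of them. The integral is therefore at least $(n-2M)/(8n)\ge1/16$. ∎

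At $T=20$ there are already $2^{256}$ pieces. The value then vanishes at every multiple of $2^{-255}$, although its average over the segment is $\frac12$.

### B. Turing machine

**Corollary 2.** *There are a tie-free elementary game and $\varepsilon>0$ for which the following problem is EXP-hard: given $T$ in unary and a rational state $z$, compute $V^l_1(z)$ within $1/3$. No deterministic Turing machine solves it in time $2^{\varepsilon T}$ times a polynomial in the bit length of $z$.*

*Proof.* By padding and the time hierarchy theorem [24], some language $L\in\mathrm{DTIME}(2^{O(n)})$ is EXP-complete and is not in $\mathrm{DTIME}(2^n)$. For example, take the marked union of a language with each property. Fix a one-tape machine that decides $L$ within $2^{cn+c}$ steps, where $c$ is a positive integer. Let its alphabet be $\{0,\dots,m-1\}$, with blank $0$.

Code a configuration by a point of $[0,1]^3$. The first coordinate is a rational code of the control state, with $1$ for acceptance and $0$ for rejection. The other two code the two halves of the tape, where the sequence $a_1,a_2,\dots$ has code $\sum_i2a_i(2m)^{-i}$. Halting configurations stay fixed.

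The control state and the first symbol of each half place the code in one of finitely many disjoint closed rational boxes $B_i$. On the codes in $B_i$, one step of the machine is a rational affine map $A_i$. For a large integer $M$, the elementary map
$$f(y)=\operatorname{clip}\Big(\sum_i\operatorname{clip}\big(1-M\operatorname{dist}_\infty(y,B_i)\big)A_i(y)\Big),$$
clipped coordinatewise, performs one step on every code.

An input of length $n$ gives a state $z_y$ with $O(n)$ bits. For $T=2(cn+c)+4$, Theorem 1 shows that $V_1^l(z_y)$ is $1$ if the input is in $L$ and $0$ otherwise. This proves EXP-hardness. An algorithm as in the statement with $\varepsilon<1/(2c)$ would decide $L$ in time $O(2^n)$, which is impossible. ∎

## VII. Conclusion

In this paper, we showed that the Stackelberg master equation can compress exponentially many steps of a dynamical system into $T$ periods of one fixed game. For determinate elementary games, the worst-case number of oscillations of the leader's value is $2^{2^{\Theta(T)}}$, and approximating that value can require exponential time. On the infinite horizon, discounting and uniqueness give neither Borel measurability nor convergence of the recursion. Positive results therefore need further structure. It remains open how few types suffice for these effects, and whether evaluation at a single state can require doubly exponential time.

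## Appendix A: The game of a program

First add an *entry* mode $q_0$ with one branch $i_0$. This branch leads to $q^*$, leaves the registers unchanged and pays $0$. Give this mode the value $0$. The hypotheses of Lemma 1 are unaffected.

We next replace modes and branches by real coordinates. Number both by integers in $\{1,\dots,N\}$. Write $\omega=(c,r)$ and $\mu=(u,w)$, both in $[0,1]^{k+1}$. Put
$$t_i=6\max\{|Nc-q_i|,\,|Nu-i|\},\qquad \rho_j(t)=\operatorname{clip}(j-t).$$
At most one $t_i$ is smaller than $3$. Define
$$P(\omega,\mu,p)=\sum_i\rho_1(t_i)P_i(r,w,p),$$
$$G(\omega,\mu,p)=\sum_i\rho_3(t_i)\Big(\frac{q_i'}N,\ G_i\big(r,w,\rho_2(t_i)p\big)\Big),$$
$$\bar v(c,r)=\sum_q\rho_1(6|Nc-q|)\,v(q,r).$$
Then $P$ and $G$ are elementary, with values in $[0,1]$ and $[0,1]^{k+1}$, and $\bar v(q/N,r)=v(q,r)$.

**Claim 1.** *Let $v$ be admissible. For all $\omega,\mu$, the equation $p=\bar v(G(\omega,\mu,p))$ has a solution, and*
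$$\max_{\mu,p}\{P(\omega,\mu,p):\ p=\bar v(G(\omega,\mu,p))\}=\overline{\mathcal Tv}(\omega).$$
*If $v$ is strict, then for fixed $\omega,\mu$, all solutions $p$ give the same value of $P$.*

*Proof.* If all $t_i\ge2$, then $G$ does not depend on $p$, and there is a solution. If $t_i<2$, the equation reads $p=v(q_i',G_i(r,w,\rho_2(t_i)p))$. Its right side is continuous in $p$ and lies in $[0,1]$, so again there is a solution.

If all $t_i\ge1$, then $P=0$. If $t_i<1$, the equation is the price equation of branch $i$, and at any solution
$$P=\rho_1(t_i)P_i\le\rho_1(6|Nc-q_i|)\,(\mathcal Tv)(q_i,r)=\overline{\mathcal Tv}(\omega).$$
Equality holds for a maximizer $(i,w,p)$ in (3) together with $u=i/N$. If no branch has $6|Nc-q_i|<1$, both sides of the claimed identity are $0$. The last assertion follows from the same two cases. ∎

We now define the game. A type is
$$x=(s,b,e,d)\in\{0,1\}^{k+1}\times\{0,1\}^{k+1}\times\{0,1\}\times\{0,1\}.$$
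Let $\omega(z),\mu(z),p(z)$ be the means of $s,b,e$ under $z$. Write $P(z)$ and $G(z)$ for the values of $P$ and $G$ at these means.

The leader chooses $a^l\in\{0,1\}^{k+1}$, and a follower chooses $(b',e')\in\{0,1\}^{k+1}\times\{0,1\}$. His next type is $(s',b',e',e)$, where $s'$ has independent bits with mean vector $G(z)$. The rewards are
$$R^l=\frac{P(z)}\delta-p(z),\qquad R^f=B(z,x)-\delta\,b'\cdot(\mathbf 1-a^l),$$
where
$$B(z,x)=b\cdot(\mathbf 1-\mu(z))-e\,p(z)+\frac{d\,P(z)}\delta .$$
Thus choosing $e'=1$ buys a claim that costs $p$ one period later and pays $P/\delta$ two periods later. The leader holds one such claim from every period.

Put $\alpha_0(z)=\bar v_0(G(z))$. In the last period, add $\alpha_0(z)$ to $R^l$ and $e\,\alpha_0(z)$ to $R^f$.

Finally, let $z_r$ be the product distribution with $\omega=(q_0/N,r)$, $\mu=(i_0/N,0)$ and $e=d=0$. Then
$$P(z_r)=p(z_r)=0,\qquad G(z_r)=(q^*/N,\,r).\tag{4}$$

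## Appendix B: Part 1, Follower

For any function $\alpha:\mathcal Z\to[0,1]$, define $V[\alpha]$ by
$$V^l[\alpha](z)=\frac{P(z)}\delta-p(z)+\alpha(z),\qquad V^f[\alpha](z,x)=B(z,x)+e\,\alpha(z).$$

**Claim 2.** *Suppose that the followers' continuation value is $V^f[\alpha](z',x')+\kappa(z')$ for some function $\kappa$. Let $\bar\mu$ be the mean of $\gamma^l$, and let $z'=\phi(z,\gamma^l,\gamma^f)$. Then $\gamma^f$ is a response to $\gamma^l$ if and only if*
$$\mu(z')=\bar\mu\quad\text{and}\quad p(z')=\alpha(z').\tag{5}$$
*In that case type $x$ receives $B(z,x)+eP(z')+\delta\kappa(z')$.*

*Proof.* Substitution in (1) shows that the action $(b',e')$ yields
$$B(z,x)+eP(z')+\delta\kappa(z')+\delta\,b'\cdot\big(\bar\mu-\mu(z')\big)+\delta e'\big(\alpha(z')-p(z')\big).$$
If (5) holds, all actions are optimal and give the stated payoff.

Conversely, let $\gamma^f$ be a response. If $\alpha(z')>p(z')$, every type chooses $e'=1$. Then $p(z')=1$, which contradicts $\alpha\le1$. If $\alpha(z')<p(z')$, every type chooses $e'=0$. Then $p(z')=0$, which contradicts $\alpha\ge0$. The same argument applies to each coordinate of $b'$. ∎

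## Appendix C: Part 2, Leader

Call $z'$ a *successor* of $z$ if it results from some prescription $\gamma^f$. Every successor has $\omega(z')=G(z)$, and every pair $(\mu,p)\in[0,1]^{k+2}$ equals $(\mu(z'),p(z'))$ for some successor.

Suppose that the continuation values are $V[\alpha]$. The leader can choose any mean $\bar\mu$. So by Claim 2, the states she can induce are exactly the successors with $p(z')=\alpha(z')$. At such a state, (2) equals $P(z)/\delta-p(z)+P(z')$. Her stage problem is therefore
$$\alpha^+(z)=\max\{P(z'):\ z'\text{ is a successor of }z,\ \ p(z')=\alpha(z')\}.\tag{6}$$
The stage has a solution exactly when this maximum is attained, and every solution has the values $V[\alpha^+]$.

If $\alpha=\bar v\circ G$ with $v$ admissible, Claim 1 shows that every commitment has a response and that
$$\alpha^+=\overline{\mathcal Tv}\circ G.\tag{7}$$

**Proof of Lemma 1(a).** In the last period $b'=0$ is optimal, and all responses to all commitments give the values $V[\alpha_0]$. By (7) and backward induction, a solution exists, and every solution has $V_t=V[\bar v_{T-t}\circ G]$. Equation (4) gives $V_1^l(z_r)=v_{T-1}(q^*,r)$.

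Payoffs depend on the response only through $P(z')$. So the last assertion of Claim 1 shows that the game is tie-free when all $v_n$ are strict. ∎

**Proof of Lemma 1(b).** By (7) and (4), $V[\bar v\circ G]$ is a bounded solution with the stated properties. Let $V$ be any bounded solution, and let $z^+$ be the successor that it selects at $z$. Put $\alpha(z)=P(z^+)$.

*Step 1: $V=V[\alpha]$.* The type $x$ enters the reward only through $B(z,x)$, and it enters the kernel only through $e$. Hence $V^f(z,x)=B(z,x)+H(z,e)$ for some $H$. Substitute this form into the continuation term of (1). The bit $e$ enters that term only through $\delta B(z^+,x')$, where it contributes $eP(z^+)$. Thus
$$V^f(z,x)=V^f[\alpha](z,x)+\kappa(z)$$
for a bounded function $\kappa$.

Claim 2 now gives $p(z^+)=\alpha(z^+)$ and $\kappa(z)=\delta\kappa(z^+)$. Since $\delta<1$, we get $\kappa=0$. By (2) and $p(z^+)=\alpha(z^+)$, the bounded function $\Delta=V^l-V^l[\alpha]$ also satisfies $\Delta(z)=\delta\Delta(z^+)$, so it vanishes. Hence $V=V[\alpha]$, and $\alpha=\alpha^+$ in (6).

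*Step 2: $\alpha=\bar v\circ G$.* Call a position $(q,r)$ *correct* if $\alpha(z)=v(q,r)$ for all $z$ with $G(z)=(q/N,r)$. We use the following observation.

> Let $G(z)=(c,r)$. Suppose that $(q_i',G_i(r,w,p))$ is correct for all $w,p$ and all branches with $6|Nc-q_i|<1$. Then $\alpha(z)=\bar v(c,r)$.

Indeed, a successor with $P(z')>0$ has $t_i<1$ for one of these branches, so $\alpha(z')=\bar v(G(z'))$. The problems (6) for $\alpha$ and for $\bar v\circ G$ thus have the same feasible successors with positive objective. Both maxima exist and are nonnegative, so they are equal. By (7), their value is $\bar v(c,r)$.

The observation shows that the correct positions are closed under (G1).

For (G2), let $G(z)=(q/N,r)$, and suppose that a feasible $(i,w,p)$ has payoff $1$ and leads to a correct position. A successor with $\mu(z')=(i/N,w)$ and $p(z')=p$ is then feasible in (6) and has $P(z')=1$. So $\alpha(z)=1=v(q,r)$.

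Every position is grounded, so every position is correct. The observation now applies to every $z$, and gives $\alpha=\bar v\circ G$. ∎

## Appendix D: Upper bounds

We use two facts about $s\ge2$ real polynomials of degree at most $d\ge2$ in $n$ variables.

- A first-order formula in these polynomials is equivalent to a quantifier-free formula with at most $(sd)^{c(n)}$ polynomials of degree at most $d^{c(n)}$, where $c(n)$ depends only on $n$. For rational coefficients, the elimination is effective [25, Ch. 14].
- The sets on which all these polynomials have prescribed signs have, in total, at most $5^sd(2d-1)^{n-1}$ connected components [26].

**Proof of Theorem 2(a).** Apply determinacy at horizon $T-t+1$. It shows that all maximizing pairs at stage $t$ and state $z$ give the same values. Steps 1–3 therefore define the graph of $V_t=(V_t^l,V_t^f)$ by a first-order formula. This formula has a bounded number of variables and mentions the graph of $V_{t+1}$ a bounded number of times.

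Let $\sigma_t\ge2$ bound the number and the degrees of the polynomials describing the graph of $V_t$. By the first fact, we can take $\sigma_t\le\sigma_{t+1}^{c}$, where $c$ depends only on the game. Hence $\sigma_1\le2^{2^{O(T)}}$.

Restrict to a segment and impose $V_1^l>\ell$. One more elimination describes the resulting set by $\sigma_1^{O(1)}$ univariate polynomials of degree $\sigma_1^{O(1)}$. It therefore has $\sigma_1^{O(1)}$ components. ∎

**Proof of Theorem 2(b).** For each $t$, introduce variables for $z_t$, $\gamma_t^l$, $\gamma_t^f$, the followers' rewards-to-go and the leader's reward-to-go. The forward equation, the followers' Bellman conditions and the leader's reward recursion link periods $t$ and $t+1$ by a fixed semialgebraic relation. A second fixed relation describes the last period.

Add the conditions that $z_1\in I$ and that the leader's total reward exceeds $\ell$. The resulting set is described by $O(T)$ polynomials of bounded degree in $O(T)$ variables. By the second fact, it has $2^{O(T)}$ components. Its projection to $z_1$ is $\{z\in I:W_T(z)>\ell\}$, and projection does not increase the number of components. ∎

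## Appendix E: Proof of Theorem 3

**Step 1: formulas.** Consider first-order formulas whose variables range over $[0,1]$. Their atoms are equations $F=0$, with $F$ a rational polynomial, and relations for which a mode has already been built. Give each variable a register and each subformula a mode. Add a sink mode with no branches. The branches are as follows.

- The mode $\neg\psi$ has one branch to $\psi$, with payoff $1-p$.
- The mode $\psi\vee\chi$ has a branch to $\psi$ and a branch to $\chi$, each with payoff $p$.
- The mode $\exists r_j\,\psi$ chooses $r_j$ and goes to $\psi$, with payoff $p$.
- An atom naming an earlier relation copies its arguments into that relation's registers and goes to its mode, with payoff $p$.
- An atom $F=0$ writes $p$ into a spare register $g$ and goes to a mode $L_F$, with payoff $p$. The mode $L_F$ has one branch to the sink, with payoff $g\,(1-\operatorname{clip}(F^2))$.

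In the last case the price equation is $p=p\,(1-\operatorname{clip}(F^2))$. Its solution set is $[0,1]$ if $F=0$, and $\{0\}$ otherwise. So the maximum in (3) is the truth value of the atom.

Let $v$ be $0$ at the sink, the displayed payoff at $L_F$, and the truth value at each subformula. Then $v=\mathcal Tv$. It is admissible, because $v(L_F,\cdot)$ is continuous and the remaining maxima are over finitely many payoff values. All positions are grounded, by (G1) and induction on the formula.

**Step 2: iteration.** Let $\Phi(S;y)$ be such a formula with an additional relation symbol $S$, whose arity is the length of the tuple $y$. Let $S_0$ be the whole cube, and put $S_{n+1}=\{y:\Phi(S_n;y)\}$. Set $n(0)=0$ and $n(\tau)=\lceil\log_2(1/\tau)\rceil$ for $0<\tau\le1$. We build a mode for the relation
$$I_\Phi(\tau,y)\iff y\in S_{n(\tau)}.$$

Use a fresh register for $\tau$. The mode $I_\Phi$ has two branches, both with payoff $p$. The first goes to the atom $\tau(1-\tau)=0$. The second replaces $\tau$ by $\min\{2\tau,1\}$ and goes to $\Phi$. The modes of $\Phi$ are built as in Step 1, except that an atom $S(\cdot)$ copies its arguments into $y$ and goes to $I_\Phi$, keeping $\tau$.

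Give $I_\Phi$ its truth value. Give each subformula of $\Phi$ its truth value with $S$ read as $S_{n(\tau)}$. For $0<\tau<1$ we have $n(\min\{2\tau,1\})=n(\tau)-1$. So this valuation is again an admissible fixed point.

Groundedness follows by induction on $n(\tau)$. If $n(\tau)=0$, then $\tau\in\{0,1\}$, and (G2) applies to the first branch of $I_\Phi$. Once the positions of $I_\Phi$ at a given level are grounded, (G1) grounds the subformulas of $\Phi$ at that level, and then the positions of $I_\Phi$ at the next level.

**Step 3: integers.** Apply Step 2 to
$$\Phi_1(S;y):\qquad y\ne1\ \wedge\ \forall y'\,\big(y(1+y')=y'\ \to\ S(y')\big).$$
The complement of $S_n$ is $\{1,\frac12,\dots,\frac1n\}$. So $\exists\tau\,\neg I_{\Phi_1}(\tau,y)$ defines $J=\{1/n:n\ge1\}$.

The map $\iota(y)=\frac1{1-y}-\frac1y$ is a bijection from $(0,1)$ to $\mathbb R$. After clearing denominators, the relations
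$$\iota(y)+\iota(y')=\iota(y''),\qquad\iota(y)\iota(y')=\iota(y''),\qquad\iota(y)=y'$$
are polynomial equations. Also, $\iota(y)\in\mathbb Z$ exactly when $\iota(y)=0$ or $(\iota(y)y')^2=1$ for some $y'\in J$.

Consequently, every parameter-free formula of the structure $\mathfrak R=(\mathbb R,+,\cdot,\mathbb Z)$, with free variables in $[0,1]$, translates into a formula of Step 1. The same holds for formulas with an extra relation symbol on a cube.

**Step 4: truth.** We use the following standard facts about $\mathfrak R$. Every computable relation on the integers is definable in it, and so are the binary digits of a real number. Hence $\mathfrak R$ interprets second-order arithmetic. There is also a surjection $\xi\mapsto((\xi)_0,(\xi)_1,\dots)$ from $[0,1]$ to $\mathbb R^{\mathbb N}$ for which the relation $(\xi)_i=y$ is definable. None of these definitions needs parameters. With real parameters, every projective subset of $\mathbb R$ is definable [27, 37.6].

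Write the formulas of $\mathfrak R$ using $\neg,\vee,\exists$ and the atoms $x_i+x_j=x_k$, $x_ix_j=x_k$ and $x_i\in\mathbb Z$. Let $\langle\psi\rangle\in J$ be the reciprocal of the Gödel number of $\psi$. Let $\Phi_2(S;\eta,\xi)$ say that $\eta=\langle\psi\rangle$ for some $\psi$, and that one of the following holds:

- $\psi$ is an atom that is true under the assignment $x_i=(\xi)_i$;
- $\psi=\neg\chi$, and $S(\langle\chi\rangle,\xi)$ fails;
- $\psi=\chi\vee\chi'$, and $S(\langle\chi\rangle,\xi)$ or $S(\langle\chi'\rangle,\xi)$ holds;
- $\psi=\exists x_i\,\chi$, and $S(\langle\chi\rangle,\xi')$ holds for some $\xi'$ with $(\xi')_j=(\xi)_j$ for all $j\ne i$.

By the facts above, this is a single formula, so Steps 2 and 3 apply to it. Give atoms depth $1$. By induction on $n$, if $\psi$ has depth at most $n$, then $I_{\Phi_2}(2^{-n},\langle\psi\rangle,\xi)$ holds exactly when $\psi$ is true under $\xi$.

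Let $q^*$ be the mode of the formula
$$U(\tau,\eta,\xi,y):\qquad\exists\xi'\,\Big[(\xi')_0=y\ \wedge\ \forall j\ge1\ (\xi')_j=(\xi)_j\ \wedge\ I_{\Phi_2}(\tau,\eta,\xi')\Big].$$
Apply Lemma 1 to the whole program, with $v_0=0$. Part (b) gives a unique bounded stationary solution, in which every commitment has a response and $V^l(z_r)$ is the truth value of $U$.

Each $v_n=\mathcal T^n0$ is continuous in the modes $L_F$ and takes only the values $0$ and $1$ in all other modes. It is therefore admissible, for the same reasons as $v$. By Lemma 1(a), the game is determinate.

**Step 5: conclusions.** For (a), define $E$ by a formula $\psi(x_0,x_1,\dots,x_j)$ of depth $n$, with real parameters in place of $x_1,\dots,x_j$. Let $\xi$ code these parameters. Then $U(2^{-n},\langle\psi\rangle,\xi,y)$ holds exactly when $y\in E$, and $z_r$ is affine in $y$.

If $\{V^l=1\}$ belonged to some level $\boldsymbol\Sigma^1_m$ of the projective hierarchy, so would all its continuous preimages. These include all projective subsets of $[0,1]$, which contradicts the strictness of the hierarchy [27, §37].

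For (b), translate the sentence into a sentence $\psi$ of $\mathfrak R$, of depth $n$. Take $\tau=2^{-n}$ and $\eta=\langle\psi\rangle$, and set all other registers to $0$.

For (c), the finite-horizon values are semialgebraic by Theorem 2(a). Any pointwise limit of a subsequence is therefore Borel, and so differs from $V^l$.

Finally, by effective quantifier elimination, the relation "$V_1^l(z_\psi)>\frac12$ at horizon $T$" is decidable in $(\psi,T)$. If the values converged to $V^l$ at every $z_\psi$, then $\psi$ would be true exactly when this relation holds for all large $T$. Truth in arithmetic would then be arithmetically definable, contrary to Tarski's theorem [22]. ∎
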